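\documentclass{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Collapse and Memory of Hot and Cold Generative Models in Closed-Loop Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generative model retrained on its own samples drifts to the uniform distribution if it is sampled at a high temperature, and to a single output if it is sampled at a low one. Public data, however, is written by many models at many temperatures. We ask whether hot and cold models can cancel each other.

We study networks of datasets that exchange samples at arbitrary temperatures and receive no external data. If all datasets initially agree on the most frequent output, cancellation requires the product of the temperatures around every cycle to equal one. In every other strongly connected network, with high probability, all the remaining outputs become equally likely. The result is one spike over a flat floor. Mode collapse and uniform noise are its two extreme cases, and balancing the temperatures on average produces neither.

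When the datasets are allowed to disagree, degeneration is no longer inevitable. For any number of outputs and any accuracy, we construct one network of seven datasets, with constant temperatures all different from one, that can hold every probability distribution to that accuracy forever, despite sampling noise and small persistent training errors. Two datasets are not enough.
\end{abstract}

\maketitle

\section{Introduction}
Generative models now write part of the data on which their successors are trained, and this feedback can ruin them~\cite{shumailov,alemohammad}. Marchi, Soatto, Chaudhari and Tabuada~\cite{heat} isolated the role of the sampling temperature $T$. In their setting, a dataset that accumulates the samples of its own model becomes uniform if $T>1$ and undergoes mode collapse if $T<1$. They point out that the remaining case is fragile, since it asks every model that shares a dataset to sample without bias.

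We are interested in what happens when the biases have opposite signs. Some users sample cold to obtain reliable answers, others sample hot to obtain varied ones, and the results reach the training sets of several models. One may hope that the two effects balance, or that a curator can restore the balance by adding samples at a suitable temperature.

Earlier work does not decide this. In~\cite{bertrand,fisher}, stability is obtained from a sufficient supply of real data, in the second paper at one common temperature. In~\cite{vu}, models trained on each other's outputs are shown to become more alike. In~\cite{wei}, the authors allow an arbitrary directed network and give sufficient conditions for local stability, with each model keeping access to real data and sampling without temperature. The experiments in~\cite{benati} are closest to our question. There, training on hot samples counteracts the drift caused by cold ones, although a bias remains. Mathematically, our process is a system of interacting nonlinear P\'olya urns. Such systems are studied under strong reinforcement in~\cite{qin}, and urns competing on a graph in~\cite{bbcl,warm}. We do not know of a result that describes the limits when weak and strong reinforcement act together on many colors.

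In this work: 1) We prove that a single dataset, fed at any mixture of temperatures that includes a hot one, converges almost surely to one spike over a flat floor. 2) We extend this collapse to every strongly connected network whose datasets agree on the most frequent output, and identify the only exception: the temperatures multiply to one around every cycle. No symmetry or weak coupling is assumed. 3) We show that seven datasets that disagree can store any distribution forever. In particular, neither external data nor a preserved and re-injected copy of the original data is necessary to prevent degeneration.

The first result adapts a Lyapunov function from~\cite{bbcl,warm} and uses standard stochastic approximation~\cite{benaim,pemantle}. The second rests on the classical fact that concave cooperative systems do not expand Thompson's metric~\cite{thompson,krause}. Our observation is that the logit gaps between the favorite output and its competitors all solve one such system. The third builds a pole-placement controller out of datasets.

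\section{Notation}
\begin{itemize}
\item There are $n\ge3$ outputs, indexed by subscripts $i,j,l$, and $m\ge1$ datasets, indexed by superscripts $a,b$. The standard basis of $\R^n$ is $e_1,\dots,e_n$, and $\mathbf 1$ is the vector of ones.
\item $\Delta^n$ is the probability simplex in $\R^n$ and $\Delta^n_{>0}$ its subset of positive vectors. Its center is $u=\mathbf 1/n$ and its tangent space is $H=\{\xi\mid\mathbf 1^\top\xi=0\}$.
\item We write $\X=(\Delta^n)^m$, $\X_{>0}=(\Delta^n_{>0})^m$ and $\mathbf u=(u,\dots,u)$. Neighborhoods are relative to $\X$. For $\theta\in\X$, the vector $(\theta_i^1,\dots,\theta_i^m)$ is denoted by $\theta_i$.
\item Inequalities, logarithms and absolute values of vectors are taken entrywise.
\item $\mathcal K$ is the class of continuous, strictly increasing functions on $\R_{\ge0}$ that vanish at zero. A matrix is Hurwitz if all its eigenvalues have negative real part.
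\end{itemize}

\section{Closed-Loop Learning with Several Temperatures}

\subsection{Networks of datasets}
Sampling at softmax temperature $T=1/\beta$ replaces $x\in\Delta^n$ by $\tau_\beta(x)$, where $\tau_\beta(x)_i=x_i^\beta/\sum_lx_l^\beta$. We have $\tau_\beta\circ\tau_{\beta'}=\tau_{\beta\beta'}$ and $\tau_\beta(x)_i\ge x_i^\beta/n$. For $x\in\Delta^n_{>0}$ and $\pi=\tau_\beta(x)$, the derivative is the following map of $H$ to itself:
\begin{equation}\label{eq:der}
D\tau_\beta(x)=\beta\left(\diag(\pi)-\pi\pi^\top\right)\diag(x)^{-1}.
\end{equation}

A \emph{network} is a finite, strongly connected directed graph on the $m$ datasets, with loops and parallel edges allowed. Each edge $c:b\to a$, called a \emph{channel}, has a weight $w_c>0$ and a temperature $T_c=1/\beta_c>0$. We write $\sum_{c\to a}$ for a sum over the channels into $a$, in which $b$ denotes the source of $c$. The weights satisfy $\sum_{c\to a}w_c=1$.

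The \emph{temperature of a cycle} is the product of the $T_c$ along it. A cycle is \emph{hot} if its temperature exceeds one, and a network is \emph{neutral} if all its cycles have temperature one. By strong connectivity, neutrality is equivalent to the existence of a nonzero $v\in\R^m$ with:
\begin{equation}\label{eq:neutral}
v^a=\beta_cv^b\qquad\text{for every channel }c:b\to a.
\end{equation}
Such a $v$ is unique up to a scalar and can be taken positive. Neutrality does not depend on the weights. The average bias of the network is measured instead by the spectral radius $\rho$ of the irreducible matrix $M$ with entries $M_{ab}=\sum_{c:b\to a}w_c\beta_c$.

\subsection{Learning process}
Each dataset starts with $\ell$ samples. At time $k\ge\ell$, dataset $a$ has $k$ samples and empirical distribution $\Theta^a(k)$, and the model trained on it has nominal distribution $\widehat\Theta^a(k)\in\Delta^n$. We keep the accuracy assumption of~\cite{heat}.

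\begin{assumption}
The state $\widehat\Theta(k)$ is determined by the history up to time $k$, and $\norm{\widehat\Theta(k)-\Theta(k)}\le\delta$ for all $k$.
\end{assumption}

At each step, every dataset $a$ independently selects a channel $c:b\to a$ with probability $w_c$ and appends one sample from $\tau_{\beta_c}(\widehat\Theta^b(k))$. Hence:
\begin{equation}\label{eq:process}
\Theta(k+1)=\Theta(k)+\frac1{k+1}\big(F(\Theta(k))+\varepsilon(k)+U(k+1)\big).
\end{equation}
Here $U$ is a bounded martingale difference sequence, $\varepsilon(k)$ tends to zero with $\delta$ uniformly in $k$, and $F$ is the vector field of the ODE:
\begin{equation}\label{eq:ode}
\dot\theta^a=F^a(\theta)=\sum_{c\to a}w_c\,\tau_{\beta_c}(\theta^b)-\theta^a .
\end{equation}
We abbreviate $Z_c=\sum_l(\theta_l^b)^{\beta_c}$. One dataset with one channel is the softmax model of~\cite{heat}.

\subsection{Problem statement}
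We want to know whether the weights and temperatures can be chosen so that $\Theta(k)$ retains its initial content as $k\to\infty$, and what is left of that content when they cannot.

\section{The limiting dynamics}
The field $F$ is continuous on $\X$ and analytic on $\X_{>0}$. The latter set is forward invariant, because $\dot\theta\ge-\theta$. Solutions starting on the boundary need not be unique, and statements about solutions refer to all of them.

\subsection{Equilibria}
A neutral network cancels its biases exactly. In any other network, an output that is dominated by another at equilibrium must be a least likely output of every dataset.

\begin{lemma}\label{lem:eq}
(a) If the network is neutral and $v>0$ solves~\eqref{eq:neutral}, the equilibria in $\X_{>0}$ are exactly the points $\theta^a=\tau_{v^a}(p)$ with $p\in\Delta^n_{>0}$.

(b) Suppose the network is not neutral and $\theta\in\X_{>0}$ is an equilibrium. If $\theta_i\ge\theta_j$ and $\theta_i\ne\theta_j$, then $\theta_l\ge\theta_j$ for every $l$.
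\end{lemma}
\begin{proof}
Fix an equilibrium and an output $j$. The numbers $q_c=w_c\tau_{\beta_c}(\theta^b)_j/\theta_j^a$ sum to one over the channels into $a$. For any $l$, the vector $d=\log\theta_l-\log\theta_j$ satisfies $\exp(d^a)=\sum_{c\to a}q_c\exp(\beta_cd^b)$. Jensen's inequality gives $d\ge Qd$, where $Q_{ab}=\sum_{c:b\to a}q_c\beta_c$, with equality only if $d$ solves~\eqref{eq:neutral}. Let $\phi>0$ be a left Perron vector of $Q$.

In case (a), $Qv=v$, so $\phi^\top(d-Qd)=0$ and equality holds. Thus $d$ is a multiple of $v$ for each $l$, which is the stated form. Conversely, these points satisfy $\tau_{\beta_c}(\theta^b)=\theta^a$ on every channel.

In case (b), take $l=i$. Then $d\ge0$, $d\ne0$ and $d\ne Qd$. Multiplying by $\phi^\top$ shows that the spectral radius of $Q$ is less than one. Hence $(I-Q)^{-1}\ge0$, and $d\ge Qd$ implies $d\ge0$ for every $l$.
\end{proof}

\subsection{From the ODE to the learning process}
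Let $A$ and $K$ be compact subsets of $\X$. We say that $A$ \emph{captures} $K$ if $K$ is a neighborhood of $A$ and $\dist(\theta(t),A)\to0$ uniformly over the solutions starting in $K$. The next estimate is of a standard kind~\cite{benaim}. We include a proof because $F$ need not be Lipschitz.

\begin{lemma}\label{lem:lock}
Suppose $A$ captures $K$, and let $r>0$. There are $C,\gamma,\delta_0>0$ and $\sigma\in\mathcal K$ with the following property. If $\delta\le\delta_0$ and $\Theta(\ell)\in K$, then with probability at least $1-C\exp(-\gamma\ell)$ the process always stays within $r$ of the union of the solutions starting in $K$, and:
\[
\limsup_{k\to\infty}\dist(\Theta(k),A)\le\sigma(\delta).
\]
\end{lemma}
\begin{proof}
Let $\bar\Theta$ interpolate $\Theta(k)$ linearly at the times $t_k=\sum_{j=\ell+1}^k1/j$, and set:
\[
R_k=\sup_{k''\ge k'>k}\Big\lVert\sum_{j=k'}^{k''}U(j)/j\Big\rVert .
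\]
The maximal Azuma--Hoeffding inequality gives $\operatorname P(R_k>\eta)\le C'\exp(-\gamma'\eta^2k)$. In particular, $R_k\to0$ almost surely.

Take $\epsilon_0\le r$ such that $K$ contains the closed $2\epsilon_0$-neighborhood of $A$. For $\epsilon\le\epsilon_0$, choose $L>0$ so that solutions from $K$ are within $\epsilon$ of $A$ from time $L$ on. There is $\eta(\epsilon)>0$ such that, if $\delta,1/k,R_k\le\eta(\epsilon)$, then every piece $\bar\Theta|_{[t,t+2L]}$ with $t\ge t_k$ and $\bar\Theta(t)\in K$ is within $\epsilon$ of a solution starting in $K$. Indeed, the pieces are uniformly Lipschitz, so a sequence of counterexamples with $\eta\to0$ would have a uniformly convergent subsequence, whose limit solves the integral form of~\eqref{eq:ode}.

Such a piece is within $2\epsilon$ of $A$, hence in $K$, on $[t+L,t+2L]$. By induction this holds at all later times. Apply this first with $\epsilon_0$, $k=\ell$ and $\delta_0=\eta(\epsilon_0)$, absorbing small values of $\ell$ into $C$. Then apply it at a large $k$, with any $\epsilon$ such that $\delta\le\eta(\epsilon)$. The infimum of these $\epsilon$ tends to zero with $\delta$, which provides $\sigma$.
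\end{proof}

\section{Main Results}

\subsection{A shared dataset leads to one spike over a flat floor}
We begin with many temperatures acting on one dataset. Here the conclusion is almost sure and holds for any initial size.

\begin{theorem}\label{thm:one}
Let $m=1$, $\delta=0$ and $\Theta(\ell)\in\Delta^n_{>0}$, and suppose some $T_c>1$. Then almost surely:
\[
\Theta(k)\xrightarrow[k\to\infty]{}(1-s)u+s\,e_i
\]
for a random output $i$ and a random $s\in[0,1)$. If $\rho=\sum_cw_c/T_c>1$, then $s>0$ almost surely.
\end{theorem}
\begin{proof}
Fix a channel with $\beta<1$ and weight $w$, and let $N(k)=k\Theta_i(k)$. The increments of $\sum_{j=1}^{N(k)-1}j^{-\beta}$ lie in $[0,1]$ and have conditional mean at least $(w/n)k^{-\beta}$. By the martingale strong law, this sum is asymptotic to the sum of the conditional means. Therefore $\liminf_k\Theta_i(k)\ge(w/n)^{1/(1-\beta)}$ almost surely. Every equilibrium in $\Delta^n_{>0}$ obeys the same bound, since $F_i(\theta)\ge(w/n)\theta_i^\beta-\theta_i$.

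At such an equilibrium each $\log\theta_i$ solves $\psi(y)=1$, where:
\[
\psi(y)=\sum_c\frac{w_c}{Z_c}\exp\big((\beta_c-1)y\big).
\]
As $\psi$ is strictly convex, the entries of $\theta$ take at most two values. So the equilibria lie on finitely many lines through $u$. On the part of each line in $\Delta^n_{>0}$, the field $F$ is analytic and its zeros are confined to a compact set. There are thus finitely many equilibria in $\Delta^n_{>0}$.

The function $\Phi=\sum_c(w_c/\beta_c)\log Z_c-\sum_i\theta_i$ satisfies $F_i=\theta_i\partial_i\Phi$, so $\dot\Phi=\sum_iF_i^2/\theta_i$. A stochastic approximation that remains in a compact set where the field is smooth, has a strict Lyapunov function and has finitely many equilibria converges almost surely to one of them~\cite[Theorem 5.7 and Corollary 6.6]{benaim}.

By~\cite[Theorem 1]{pemantle}, an equilibrium at which $DF$ has a positive eigenvalue is the limit with probability zero, provided that near it the conditional mean of $(\xi^\top U)^+$ is bounded below over unit vectors $\xi\in H$. This holds because every output is sampled with probability bounded below. If $\theta\ne u$ is an equilibrium whose larger value is taken at $i\ne j$, then by~\eqref{eq:der} the vector $e_i-e_j$ is an eigenvector of $DF(\theta)$ with eigenvalue $\psi'(\log\theta_i)$. This is positive at the larger root of $\psi=1$. Finally $DF(u)=(\rho-1)I$, which excludes $u$ when $\rho>1$.
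\end{proof}

If the temperatures average to one and are not all equal, Jensen's inequality gives $\rho>1$. For example, equal use of $T=0.9$ and $T=1.1$ leads to a limit that is neither uniform nor concentrated on one output. No output disappears, yet $n-1$ of them become equally likely.

\subsection{A shared favorite leads to the same collapse in a network}
The gradient structure used above is not available for a general network. We replace it by a comparison between the competitors of a fixed output. Define:
\begin{align*}
\mathcal C&=\{\theta\in\X_{>0}\mid\theta_1^a>\theta_j^a\text{ for all }a\text{ and all }j\ge2\},\\
\mathcal S&=\{\theta\in\X\mid\theta_1^a\ge\theta_2^a=\dots=\theta_n^a\text{ for all }a\}.
\end{align*}
In $\mathcal C$ the datasets share a favorite, but may rank the other outputs in any way. For $j\ge2$, put $g_j=n(\theta_1-\theta_j)$ and $d_j=\log\theta_1-\log\theta_j$. On $\X_{>0}$:
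\begin{equation}\label{eq:g}
\dot g_j=(M_j(\theta)-I)g_j,\qquad
M_j(\theta)_{ab}=\sum_{c:b\to a}\frac{w_c}{Z_c}\,\frac{(\theta_1^b)^{\beta_c}-(\theta_j^b)^{\beta_c}}{\theta_1^b-\theta_j^b},
\end{equation}
where the quotient is a derivative at ties. The matrix $M_j(\theta)$ is nonnegative, has the same zero entries as $M$, and equals $M$ at $\mathbf u$. In particular $\mathcal C$ is forward invariant. Our Lyapunov function on $\mathcal C$ is:
\[
V(\theta)=\max_a\,\max_{i,j\ge2}\,\log\big(d_i^a/d_j^a\big).
\]
It is nonnegative and vanishes exactly on $\mathcal C\cap\mathcal S$.

\begin{lemma}\label{lem:V}
Along solutions in $\mathcal C$, the function $V$ is nonincreasing. If the network is not neutral, $V$ is strictly decreasing while it is positive.
\end{lemma}
\begin{proof}
Fix a solution and let $\kappa_c(t)=w_c\tau_{\beta_c}(\theta^b(t))_1/\theta_1^a(t)>0$. By~\eqref{eq:ode}, the vectors $d_2,\dots,d_n$ all solve the same equation:
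\[
\dot d^a=G^a(t,d)=\sum_{c\to a}\kappa_c(t)\big(1-\exp(d^a-\beta_cd^b)\big).
\]
Let $\lambda=\exp(-V(\theta(0)))$ and $z=d_i-\lambda d_j$, so that $z(0)\ge0$. Then:
\[
\dot z=Q(t)z+f(t),\qquad f(t)=G(t,\lambda d_j)-\lambda G(t,d_j),
\]
where $Q(t)$ is the average of $\partial G/\partial d$ over the segment from $\lambda d_j$ to $d_i$. An off-diagonal entry $Q_{ab}(t)$ is positive if there is a channel $b\to a$, and zero otherwise. Hence the transition matrices of $Q$ over intervals of positive length have positive entries.

Convexity gives $1-\exp(\lambda x)\ge\lambda(1-\exp(x))$, so $f\ge0$ and $z\ge0$. For $\lambda<1$ this inequality is strict unless $x=0$. If the network is not neutral, $d_j$ does not solve~\eqref{eq:neutral}, so $f(t)\ne0$ for all $t$. Then all entries of $z(t)$ are positive for $t>0$, for every pair $i,j$.
\end{proof}

\begin{remark}
The first assertion did not use that the weights and temperatures are constant. No schedule and no feedback law for them can increase $V$ along~\eqref{eq:ode}.
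\end{remark}

To use $V$ we must control solutions near the boundary of $\mathcal C$. The delicate case is $\rho=1$, in which hot and cold cancel to first order at $\mathbf u$.

\begin{lemma}\label{lem:repel}
Suppose the network is not neutral and $\rho\ge1$. Let $\nu>0$ be a left Perron vector of $M$, and set $\Lambda=\sum_{j\ge2}\log(\nu^\top g_j)$. There are $t_1>0$ and an open neighborhood $B$ of $\mathbf u$ such that every solution in $\mathcal C$ has $\dot\Lambda>0$ whenever $t\ge t_1$ and $\theta(t)\in B$.
\end{lemma}
\begin{proof}
Write $\xi_i^a=n\theta_i^a-1$. Since $\sum_i\xi_i^b=0$, we have $n^{\beta_c-1}Z_c=1+O(\norm\xi^2)$. Expanding~\eqref{eq:g} gives:
\begin{equation}\label{eq:Lambda}
\dot\Lambda=(n-1)(\rho-1)+\sum_{j\ge2}\sum_a\sum_{c\to a}\nu^aw_c\binom{\beta_c}{2}(\xi_1^b+\xi_j^b)\frac{g_j^b}{\nu^\top g_j}+O(\norm\xi^2).
\end{equation}
The fractions are bounded, which settles the case $\rho>1$.

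Let $\rho=1$, and let $v>0$ satisfy $Mv=v$ and $\nu^\top v=1$. Given $\eta>0$, choose $t_1$ with $\norm{\exp(t_1(M-I))-v\nu^\top}<\eta$. If $B$ is small and $\theta(t)\in B$, the solution is close to $\mathbf u$ throughout $[t-t_1,t]$, and the transition matrix of~\eqref{eq:g} over this interval is within $2\eta$ of $v\nu^\top$. Because $g_j(t-t_1)>0$, at time $t$ we obtain $g_j/\nu^\top g_j=v+O(\eta)$.

Put $X=\nu^\top\xi_1$. The identity $n\xi_1=\sum_{j\ge2}g_j$ gives $X>0$, $\norm\xi=O(X)$ and $\xi_1=X(v+O(\eta))$. Also $\sum_{j\ge2}(\xi_1+\xi_j)=(n-2)\xi_1$. Thus~\eqref{eq:Lambda} becomes $\dot\Lambda=X\big((n-2)\Gamma+O(\eta)+O(X)\big)$, with constants independent of $\eta$, where:
\[
2\Gamma=\sum_a\sum_{c\to a}\nu^aw_c(\beta_c^2-\beta_c)(v^b)^2=\sum_a\sum_{c\to a}\nu^aw_c(\beta_cv^b-v^a)^2 .
\]
The second equality uses $Mv=v$ and $\nu^\top M=\nu^\top$. The network is not neutral, so $\Gamma>0$. Since $n\ge3$, it suffices to take $\eta$, and then $B$, small.
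\end{proof}

\begin{theorem}\label{thm:net}
Suppose the network is not neutral, and let $K_0\subset\mathcal C$ be compact. There are a compact set $A\subseteq\mathcal S$, constants $C,\gamma,\delta_0>0$ and $\sigma\in\mathcal K$ such that, if $\delta\le\delta_0$ and $\Theta(\ell)\in K_0$:
\[
\operatorname P\Big(\limsup_{k\to\infty}\dist(\Theta(k),A)\le\sigma(\delta)\Big)\ge1-C\exp(-\gamma\ell).
\]
Moreover:
\begin{enumerate}
\item If no cycle is hot, then $A=\{(e_1,\dots,e_1)\}$.
\item If some cycle is hot, then $A\subset\X_{>0}$, so the floor persists.
\item If some cycle is hot and $\rho\ge1$, then $A\subset\mathcal C$, so the spike persists as well.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lock}, it is enough to find such an $A$ that captures some $K\supseteq K_0$.

\emph{No hot cycle.} Let $v^a$ be the least product of the $\beta_c$ along a walk from dataset $1$ to $a$, the empty walk having product one. The minimum exists, since deleting a cycle does not increase the product. Then $v^a\le\beta_cv^b$ on every channel. Define $r_j^a=\theta_j^a/\theta_1^a$ and $W=\max_{a,\,j\ge2}(r_j^a)^{1/v^a}$. For $\lambda<1$ close to one, $K=\{W\le\lambda\}$ is a compact neighborhood of $A=\{W=0\}$ that contains $K_0$. With $\kappa_c$ as before, every solution from $K$ satisfies:
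\[
\dot r_j^a=\sum_{c\to a}\kappa_c(t)\big((r_j^b)^{\beta_c}-r_j^a\big).
\]
If $0<W<1$ and $(a,j)$ attains the maximum, then $(r_j^b)^{\beta_c}\le W^{\beta_cv^b}\le W^{v^a}=r_j^a$ for all channels into $a$. So $W$ is nonincreasing.

Suppose $W$ is a positive constant on an interval. Some pair $(a,j)$ attains the maximum throughout a subinterval, and there the inequalities above are equalities. Thus $v^a=\beta_cv^b$ for each channel into $a$, and $(b,j)$ also attains the maximum. By strong connectivity~\eqref{eq:neutral} holds, a contradiction. For $\epsilon>0$, the solutions on $[0,1]$ starting in $\{\epsilon\le W\le\lambda\}$ form a compact family, so $W$ drops along them by a uniform positive amount. Hence $A$ captures $K$.

\emph{A hot cycle: bounds.} From $\dot\theta\ge-\theta$ and $\dot\theta_i^a\ge(w_c/n)(\theta_i^b)^{\beta_c}-\theta_i^a$ we get, for some $\gamma'>0$ and every channel $c:b\to a$:
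\[
\theta_i^a(t+1)\ge\gamma'\,\theta_i^b(t)^{\beta_c}.
\]
Around a hot cycle of length $L$ through $a$, this yields $\theta_i^a(t+L)\ge\gamma''\theta_i^a(t)^\beta$ with $\beta<1$. Iterate, and then follow paths to the other datasets. We find $\gamma_0>0$, depending only on the network, such that all entries of $\theta(t)$ are eventually at least $\gamma_0$, uniformly over compact sets of initial conditions in $\X_{>0}$. From then on, the unit-time transition matrices of~\eqref{eq:g} have entries between two positive constants. So there is $\gamma_1>0$, also depending only on the network, such that solutions in $\mathcal C$ eventually have $g_j^a\ge\gamma_1g_j^b$ for all $a,b$.

Let $\Omega(R)$ be the compact set of $\theta$ whose entries are at least $\gamma_0$ and which satisfy:
\[
g_j^a\ge\gamma_1g_j^b\ge0,\qquad d_i^a\le\exp(R)\,d_j^a\qquad\text{for all }a,b\text{ and }i,j\ge2 .
\]
If one gap vanishes at such a point, all do. Hence $\Omega(R)\subset\mathcal C\cup\{\mathbf u\}$, and clearly $\Omega(0)\subset\mathcal S$. Let $K'\subset\mathcal C$ be compact and $R=\max_{K'}V$. By Lemma~\ref{lem:V}, solutions from $K'$ lie in $\Omega(R)$ after a common time. Thus the limit set $\omega(K')$ of the set $K'$ is a compact subset of $\Omega(R)$, consists of complete orbits, and attracts $K'$ uniformly.

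\emph{A hot cycle and $\rho<1$.} The matrix $DF(\mathbf u)=(M-I)\otimes I$ is Hurwitz, so $\mathbf u$ uniformly attracts a closed ball $B$ around it. A complete orbit in $\omega(K')$ other than $\mathbf u$ lies in $\mathcal C$ and is outside $B$ at arbitrarily negative times. If such orbits exist, the supremum of $V$ over them is therefore attained on the compact set $\omega(K')\setminus\operatorname{int}B$. It is zero, since otherwise $V$ would be larger earlier on the same orbit. So $\omega(K')\subseteq A:=\Omega(0)$. Choose $K'$ to be a neighborhood of $K_0\cup(A\setminus\operatorname{int}B)$. Then $A$ captures $K'\cup B$.

\emph{A hot cycle and $\rho\ge1$.} Take $B$ from Lemma~\ref{lem:repel}. The function $\Lambda$ is bounded below on $\Omega(R)\setminus B$ and increases in $B$ after time $t_1$. It is therefore uniformly bounded below along solutions from $K'$. Since $\Lambda\to-\infty$ at $\mathbf u$, we get $\omega(K')\subset\mathcal C$. As before, the maximum of $V$ on $\omega(K')$ is zero. At a minimum of $\Lambda$ on $\omega(K')$ we have $\dot\Lambda=0$, so that point is outside $B$. Therefore:
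\[
\omega(K')\subseteq A:=\Big\{\theta\in\Omega(0)\cap\mathcal C\ \Big|\ \Lambda(\theta)\ge\min_{\Omega(0)\setminus B}\Lambda\Big\}.
\]
This compact subset of $\mathcal C$ does not depend on $K'$. It thus captures any compact neighborhood of $A\cup K_0$ in $\mathcal C$.
\end{proof}

The theorem applies in particular when all datasets start as copies of one large corpus with full support and a unique mode. Tuning the positive weights then changes at most the height of the spike, and any single hot cycle prevents mode collapse without preserving the differences among the other outputs. By Lemma~\ref{lem:eq}(a), the exception for neutral networks cannot be removed.

\subsection{Opposite rankings lead to permanent memory}
Lemma~\ref{lem:eq}(b) suggests a way out. If two datasets rank the outputs in opposite orders, no output dominates another. We will create equilibria of this kind and stabilize them with further datasets. The first step shows that mixtures of temperatures can interpolate both values and derivatives.

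A \emph{list} is a tuple $x=(x[1],\dots,x[N])$ of points of $\Delta^n_{>0}$, and maps act on it member by member. Call it \emph{generic} if each member has strictly monotone entries and the following sets are pairwise disjoint:
\[
E_s=\Big\{x[s]_i\,x[s]_j\big/\max_l x[s]_l^2\ \Big|\ 1\le i,j\le n\Big\}\setminus\{1\}.
\]
Applying $\tau_\beta$ to $x[s]$ raises $E_s$ to the power $\beta$. So any list of strictly monotone vectors can be made generic by a small perturbation, and $\tau_\beta$ preserves generic lists.

For a finitely supported signed measure $\mu$ on $\R_{>0}$, write $\tau_\mu=\sum_\beta\mu(\beta)\tau_\beta$. We call $\mu$ \emph{silent} for $x$ if $\tau_\mu(x[s])=0$ for all $s$, which forces its total mass to be zero. Let $\chi=e_1-e_n$.

\begin{lemma}\label{lem:interp}
Let $x$ be a generic list.
\begin{enumerate}
\item[(a)] The lists $\tau_\beta(x)$, $\beta>0$, affinely span $(u+H)^N$.
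\item[(b)] For any linear forms $\varphi_1,\dots,\varphi_N$ on $H$, some silent $\mu$ has $\chi^\top D\tau_\mu(x[s])=\varphi_s$ for all $s$.
\item[(c)] For every $\mu$, some silent $\mu'$ has $D\tau_{\mu'}(x[s])=D\tau_\mu(x[s])$ for all $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the linear independence of the functions $r^\beta$ and $\beta r^\beta$, $r>0$. Parts (a) and (b) follow if the curve $\beta\mapsto\big(\tau_\beta(x[s]),\chi^\top D\tau_\beta(x[s])\big)_s$ lies in no affine hyperplane of $((u+H)\times H^*)^N$. So let $\lambda[s],\xi[s]\in H$, and suppose that the sum over $s$ of the following functions is constant:
\[
f_s(\beta)=\lambda[s]^\top\tau_\beta(x[s])+\chi^\top D\tau_\beta(x[s])\,\xi[s].
\]
Fix $s$ and omit it. Let $y=x/\max_lx_l$, $Z=\sum_iy_i^\beta$ and $\eta_i=\xi_i/x_i$, and let $\kappa$ be the entry of $\lambda$ at the mode of $x$. By~\eqref{eq:der}:
\begin{equation}\label{eq:exp}
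Z^2(f-\kappa)=Z\sum_i(\lambda_i-\kappa)y_i^\beta+\beta\sum_i\Big((\eta_1-\eta_i)(y_1y_i)^\beta-(\eta_n-\eta_i)(y_ny_i)^\beta\Big).
\end{equation}
The right side is a combination of $r^\beta$ and $\beta r^\beta$ with $r\in E_s$, and $Z\to1$ as $\beta\to\infty$. Hence $f-\kappa$ is either zero or asymptotic to a nonzero multiple of one of these decaying functions. The $E_s$ are disjoint, so leading terms with different $s$ cannot cancel, and $f\equiv\kappa$ for each $s$.

Both sums in~\eqref{eq:exp} then vanish identically. The first gives $\lambda=\kappa\mathbf 1$, so $\lambda=0$. In the second, the numbers $y_1y_i$ and $y_ny_i$ with $1<i<n$ are distinct from each other and from $y_1y_n$, by monotonicity. So $\eta$ is constant, and $\xi\in H$ forces $\xi=0$. This proves (a) and (b).

As functions of $\beta$, the entries of the $\tau_\beta(x[s])$ span a space of ratios of exponential sums. The entries of the $D\tau_\beta(x[s])$ span a space of such ratios multiplied by $\beta$. These two spaces meet only in zero. Every linear form on their direct sum, which is finite dimensional, is a finite combination of evaluations. Take the form that vanishes on the first space and agrees with $\mu$ on the second. This proves (c).
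\end{proof}

\begin{theorem}\label{thm:memory}
For every $n\ge3$ and $\epsilon>0$ there is a network with seven datasets, and with $T_c\ne1$ on every channel, that has the following property. To every $p\in\Delta^n$ there corresponds an exponentially stable equilibrium $\theta_p\in\X_{>0}$ of~\eqref{eq:ode} whose first dataset is within $\epsilon$ of $p$. Further, there are $r,\delta_0,C,\gamma>0$, independent of $p$, such that if $\delta\le\delta_0$ and $\norm{\Theta(\ell)-\theta_p}\le r$:
\[
\operatorname P\big(\norm{\Theta^1(k)-p}\le2\epsilon\text{ for all }k\ge\ell\big)\ge1-C\exp(-\gamma\ell).
\]
\end{theorem}
\begin{proof}
Choose a generic list $\mathbf p$ of strictly decreasing vectors such that every nonincreasing probability vector is within $\epsilon/2$ of a member. Since $F$ commutes with permutations of the outputs, it suffices to store the members of $\mathbf p$. Dataset $1$ will hold $\mathbf p[s]$, datasets $2$ and $3$ will encode it in opposite orders, and datasets $4$ to $7$ will form a controller.

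\emph{Step 1: the equilibria.} By Lemma~\ref{lem:interp}(a), finitely many lists $\tau_\beta(\mathbf p)$ have a convex hull with nonempty interior in $(u+H)^N$. Their barycenter $\bar{\mathbf p}$ is interior and has strictly decreasing members. For small $\alpha>0$, the list $\mathbf q=u-\alpha(\bar{\mathbf p}-u)$ has positive, strictly increasing members. The constant list $u$ lies strictly between $\bar{\mathbf p}$ and $\mathbf q$, so it is interior to the convex hull $\mathcal P$ of $\mathbf q$ and the chosen $\tau_\beta(\mathbf p)$. This remains true after a small perturbation that makes $\mathbf q$ generic.

Set $\chi_4=\chi_7=\chi$, $\chi_5=e_1-e_2$ and $\chi_6=e_n-e_2$, so that:
\begin{equation}\label{eq:signs}
\chi_5^\top\chi_4=1,\qquad\chi_6^\top\chi_5=1,\qquad\chi_7^\top\chi_6=-1 .
\end{equation}
Fix $h>0$ so small that the following lists, of which the $z^a$ are constant, are interior to $\mathcal P$:
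\[
x=\tau_h(\mathbf p),\qquad y=\tau_h(\mathbf q),\qquad z^a=(1-h)u+\tfrac h2|\chi_a|\quad(a=4,\dots,7).
\]
The equilibria will be $(\mathbf p[s],x[s],y[s],z^4,\dots,z^7)$ for $s=1,\dots,N$.

The lists $x$ and $y$ are generic, and each vertex of $\mathcal P$ has the form $\tau_\beta(x)$ or $\tau_\beta(y)$. Fix a finite set $\mathcal B$ containing these exponents. By finite dimensionality, we can take it large enough to support the silent measures in Lemma~\ref{lem:interp}(b,c) for both $x$ and $y$.

A \emph{feed} is a pair $(\mu,\mu')$ of signed measures on $\mathcal B$ with combined mass one. Its \emph{value} is the list $\tau_\mu(x)+\tau_{\mu'}(y)$, and its \emph{derivative} at $s$ is:
\[
S_s=\begin{bmatrix}D\tau_\mu(x[s])&D\tau_{\mu'}(y[s])\end{bmatrix}:H^2\to H.
\]
A feed is \emph{positive} if all its $2|\mathcal B|$ weights are positive. It then describes channels out of datasets $2$ and $3$. Every interior point of $\mathcal P$ is the value of a positive feed. The value is a surjective affine function of the feed, so small changes of value can be made by small changes of feed.

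\emph{Step 2: controllability.} Take positive feeds with values $x$ and $y$ and derivatives $S_s^2$ and $S_s^3$, and put:
\[
J_s=\begin{bmatrix}S_s^2\\S_s^3\end{bmatrix}-I,\qquad\hat\chi=\begin{bmatrix}0\\\chi\end{bmatrix}\in H^2 .
\]
We claim that they can be chosen so that $(J_s,\hat\chi)$ is controllable for all $s$. The Kalman determinant is a polynomial on the affine space of pairs of feeds with these values, and the positive pairs form a nonempty open subset of that space. It is therefore enough to find, for each $s$ separately, a signed pair for which the determinant is nonzero.

By Lemma~\ref{lem:interp}(c) and $D\tau_1=I$, adding silent measures can turn $J_s$ into $\left[\begin{smallmatrix}0&I\\L&0\end{smallmatrix}\right]$ with $L=D\tau_2(x[s])$. The powers of this matrix send $\hat\chi$ to the vectors $(0,L^j\chi)$ and $(L^j\chi,0)$, so it remains to show that $(L,\chi)$ is controllable. By the Hautus test~\cite{sontag}, this holds if no left eigenvector of $L$ on $H$ annihilates $\chi$.

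Omit $s$, and represent such an eigenvector by $\phi\in\mathbb C^n$, adding a multiple of $\mathbf 1$ so that $\phi^\top\tau_2(x)=0$. If its eigenvalue is $\lambda$, then by~\eqref{eq:der} the number $(2x_i/\norm x^2-\lambda)\phi_i$ does not depend on $i$. Suppose $\phi_1=\phi_n$. Since $x_1\ne x_n$, we get $\phi_1=0$, and this number is zero. The $x_i$ are distinct, so at most one $\phi_i$ is nonzero, and the normalization gives $\phi=0$. The claim follows.

By the pole-shifting theorem~\cite{sontag}, there are linear forms $\varphi_s$ on $H^2$ such that every $J_s+\hat\chi\varphi_s$ is Hurwitz.

\emph{Step 3: the network.} Give dataset $1$ a single channel from dataset $2$, with exponent $1/h$. Give datasets $2$ and $3$ the feeds of Step 2 multiplied by a small $\eta>0$, together with a loop of exponent $1$ and weight $1-\eta$. Give each dataset $a\ge4$ a positive feed with value $z^a$ and derivatives $S_s^a$. Since $z^7=z^4$, Lemma~\ref{lem:interp}(b) lets us obtain the feed of $7$ by adding silent measures to that of $4$, in such a way that:
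\begin{equation}\label{eq:sense}
\chi^\top(S_s^7-S_s^4)=\varphi_s/g_0\qquad\text{for all }s .
\end{equation}
Here $g_0$ is fixed large enough to keep the feed positive. The $N$ points of Step 1 are now equilibria.

The largest entry $\bar z$ of $z^a$ is attained exactly twice, on the support of $\chi_a$. By~\eqref{eq:der}:
\[
\frac{4\bar z}{\beta}D\tau_\beta(z^a)\xrightarrow[\beta\to\infty]{}\chi_a\chi_a^\top .
\]
So a very cold channel out of $a$ with weight $4\bar zg/\beta$ carries almost no samples, but adds nearly $g\chi_a\chi_a^\top$ to the Jacobian. It acts like a differential amplifier of gain $g$.

Add such channels $4\to5$, $5\to6$, $6\to7$ and $7\to3$, with gains $g_5=g$, $g_6=1$, $g_7=1/g$ and $\eta g_0$. When a channel of weight $w$ is added, scale down the feed of its target to keep the total weight equal to one. Then change the value of that feed by $O(w)$, so that all $N$ points remain equilibria. For fixed $g$ and $\eta$ these corrections vanish as $\beta\to\infty$, and the feeds stay positive.

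\emph{Step 4: stability.} Dataset $1$ influences no other and contributes only the eigenvalue $-1$. Let $\xi\in H^2$ be the perturbation of datasets $2$ and $3$, and $\zeta^a$ that of dataset $a\ge4$. As $\beta\to\infty$, the linearization at the $s$-th equilibrium converges to:
\begin{align*}
\dot\xi&=\eta\big(J_s\xi+g_0\hat\chi\,\chi^\top\zeta^7\big),\\
\dot\zeta^4&=-\zeta^4+S_s^4\xi,\\
\dot\zeta^a&=-\zeta^a+S_s^a\xi+g_a\chi_{a-1}\chi_{a-1}^\top\zeta^{a-1}\qquad(a=5,6,7).
\end{align*}
Recall that $\left[\begin{smallmatrix}\eta A_{11}&\eta A_{12}\\A_{21}&A_{22}\end{smallmatrix}\right]$ is Hurwitz for all small $\eta>0$ if $A_{22}$ and $A_{11}-A_{12}A_{22}^{-1}A_{21}$ are Hurwitz~\cite[Chapter 2]{kokotovic}. Here $A_{22}$ is block triangular with diagonal blocks $-I$. To compute the second matrix, set $\dot\zeta=0$. By~\eqref{eq:signs}:
\[
\chi^\top\zeta^7=\chi^\top S_s^7\xi-\frac1g\Big(\chi_6^\top S_s^6\xi+\chi_5^\top S_s^5\xi+g\,\chi^\top S_s^4\xi\Big).
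\]
By~\eqref{eq:sense}, the second matrix is $J_s+\hat\chi\varphi_s+O(1/g)$. Choose $g$ large, then $\eta$ small, then $\beta$ large. All $N$ Jacobians are then Hurwitz.

Finally, add a channel $1\to2$ of tiny weight, renormalizing the weights into dataset $2$, and slightly move every exponent that equals one. The network is now strongly connected. By the implicit function theorem the equilibria persist, remain exponentially stable, and move by less than $\epsilon/2$. Each captures a small closed ball whose solutions stay within $\epsilon/2$ of it. The probability bound follows from Lemma~\ref{lem:lock}, applied to these finitely many equilibria and their permutations.
\end{proof}

One network serves every $p$, so the stored information resides in the data and not in the weights. The result is an existence statement. The number of channels and the temperatures depend on $n$ and $\epsilon$, the constants $r$ and $\delta_0$ may be very small, and the auxiliary datasets must be prepared. Some preparation is unavoidable: if the same seven datasets start as copies of a positive $p$ with a unique mode, they collapse by Theorem~\ref{thm:net}.

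\begin{remark}
For $n\ge4$ and small $\epsilon$, at least three datasets are needed. By Lemma~\ref{lem:eq}(a), a neutral network has no isolated equilibrium in $\X_{>0}$. Otherwise, for $m=1$, Lemma~\ref{lem:eq}(b) allows only two distinct entries. For $m=2$, we claim that an equilibrium in $\X_{>0}$ with $\theta_1^1>\dots>\theta_n^1$ has $\theta_1^1<\mathrm e\,\theta_{n-2}^1$, which excludes an open set of distributions.

To see this, write the equation of dataset $1$ as $\theta_i^1\psi(\log\theta_i^1)=f(\theta_i^2)$. Here $f$ is positive and increasing, and $\psi(y)=1-\sum_{c:1\to1}(w_c/Z_c)\exp((\beta_c-1)y)$ is concave. Lemma~\ref{lem:eq}(b) with $j=n-1$ gives $\theta_{n-2}^2<\theta_{n-1}^2$. Hence $\exp(y)\psi(y)$ has negative derivative at some $y_0$ between $\log\theta_{n-1}^1$ and $\log\theta_{n-2}^1$, that is, $\psi'(y_0)<-\psi(y_0)<0$. By concavity $\psi$ is negative from $y_0+1$ on, while $\psi(\log\theta_1^1)>0$.
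\end{remark}

\section{Conclusion}
Mixing hot and cold samples does not protect datasets that share a favorite output. Unless the temperatures multiply to one around every cycle, all that survives is the identity of that output and the height of its spike. The cycle temperatures decide whether the flat floor beneath it is positive.

Temperature bias does not make degeneration inevitable, however. Seven datasets that feed only on one another can keep any distribution, when two of them rank the outputs in opposite orders. The least number of datasets with this ability lies between three and seven, and we have not determined it.

\end{document}
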